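\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof of Efficiency for Sieve GMM\\ with Unmeasured Confounding and Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ai and Shan estimate a parametric bridge function and the average treatment effect jointly, using the generalized method of moments (GMM) with a growing number of moments. Their main theorem states that both estimators are asymptotically normal with the efficient variances. We give a short, elementary proof. Completing a square removes the treatment effect from the criterion. One identity then replaces every estimated weight by a nonrandom one, and the influence functions appear as least squares projections. The argument keeps the original growth rate for the number of moments and allows the joint moment covariance to be singular. The original proof uses four conditions that its theorem does not list. We show by counterexample that two of them cannot be deleted, and we prove separately that the other two can.
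\end{abstract}

\section{Introduction}

When some confounders are not measured, the average treatment effect (ATE) may still be recovered from proxies for them. \citet{MGT} showed how to do so through an outcome bridge function, which is defined by a conditional moment restriction. \citet{Cui} developed the semiparametric theory and a doubly robust estimator.

For a parametric bridge function, \citet{AS} replace the conditional restriction by $K$ sieve moments, append one moment for the ATE, and apply two-step GMM with $K\to\infty$. Their Theorem~1 gives the limiting distributions. Its proof has the same plan as that of \citet{ALZ} for missing data. It analyzes an initial estimator, applies a central limit theorem for arrays to an infeasible estimator, and compares the feasible estimator with the infeasible one. It then finds the limiting variance by two block inversions and matches it to the proposed influence functions.

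This paper gives a shorter proof, based on three observations. (i) The ATE enters only one moment, and linearly, so it can be eliminated exactly. (ii) What remains are expressions of the form $\wh v\T\wh M^{-1}\bar g$, where $\bar g$ is the vector of sample moments. They occur in the two first-order conditions and in the formula for the ATE estimator, and the single identity \eqref{eq:identity} handles all three. (iii) The resulting instruments are projections that converge in $L^2$, so the ordinary central limit theorem finishes the proof. We need no infeasible estimator, no uniform convergence of a $K$-dimensional criterion, and no calculation of the joint GMM variance.

The individual tools are known. The closest earlier work is \citet{DIN}, who prove that GMM is efficient for a conditional moment restriction under the same growth condition. They impose conditional moment bounds on the residual and its derivatives, and their model has no additional unconditional moment, so it does not include the ATE. Multiplying the error in an estimated weight by the norm of the sample moments is a device used there. \citet{PS} obtain the same growth condition for control variates. The elimination in (i) is the separability property of \citet{AhnS}, and the regression adjustment it produces is in the spirit of \citet{BN}. The projection view in (iii) goes back to \citet{Cham} and \citet{N04}, and the bound for sample Gram matrices to \citet{N97}. Our contribution is to reduce the whole theorem to one identity and to determine which of its unstated conditions can be deleted.

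Section~\ref{sec:frame} sets up the model, Section~\ref{sec:est} defines the estimator, Section~\ref{sec:large} states the results, and Section~\ref{sec:disc} concludes. The proof of the main theorem occupies Sections~\ref{sec:pre}--\ref{sec:proof} of the supplement. Section~\ref{sec:cond}, on which that proof does not depend, examines the conditions.

\section{Basic framework}\label{sec:frame}

We observe $N$ independent copies of $O=(A,Y,W,X,Z)$. Here $A\in\{0,1\}$ is the treatment, $Y=Y(A)$ the outcome, and $X$ the measured confounders, while $W$ and $Z$ are proxies for an unmeasured confounder $U$. The target is $\tau_0=\E\{Y(1)-Y(0)\}$.

\begin{assumption}\label{a:causal}
(i) $Y(a)\perp A\mid U,X$ for $a=0,1$. (ii) $\pr(A=1\mid U,X)$ is bounded away from $0$ and $1$. (iii) $Z\perp Y\mid A,U,X$ and $W\perp(A,Z)\mid U,X$. (iv) For all $a,x$ and square-integrable $g$, if $\E\{g(U)\mid Z,A=a,X=x\}=0$ a.s., then $g(U)=0$ a.s.
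\end{assumption}

Let $h(w,a,x;\gamma)$, $\gamma\in\Gamma\subset\mathbb R^p$, be a correctly specified model for the bridge function. Put $S=(Z,A,X)$, $\rho(\gamma)=Y-h(W,A,X;\gamma)$ and $\Delta(\gamma)=h(W,1,X;\gamma)-h(W,0,X;\gamma)$. Then
\begin{equation}\label{eq:model}
\E\{\rho(\gamma_0)\mid S\}=0,\qquad \tau_0=\E\Delta(\gamma_0).
\end{equation}
The first equation defines the bridge function. Under Assumption~\ref{a:causal} it implies the second \citep{MGT}.

Write $\eps=\rho(\gamma_0)$, $\delta=\Delta(\gamma_0)-\tau_0$ and $\sigma^2=\E(\eps^2\mid S)$. Let $\dot h(\gamma)=\nabla_\gamma h(W,A,X;\gamma)$, $\dot h=\dot h(\gamma_0)$ and $\dot\Delta=\nabla_\gamma\Delta(\gamma_0)$, and define
\[
m=\frac{\E(\dot h\mid S)}{\sigma^2},\qquad R=\frac{\E(\eps\delta\mid S)}{\sigma^2},\qquad J=\E(m\dot h\T),\qquad \kappa=J^{-1}\E(R\dot h+\dot\Delta).
\]
By Assumption~\ref{a:causal}(ii)--(iii), $\pi(a\mid W,X)=\pr(A=a\mid W,X)$ is bounded away from zero. Conditioning on $(W,X)$ gives
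\begin{equation}\label{eq:ipw}
\E\dot\Delta=\E\{(-1)^{1-A}\dot h/\pi(A\mid W,X)\}.
\end{equation}
Thus $m$, $R$ and $\kappa$ are the quantities $m_{\mathit{eff}}$, $R$ and $\kappa$ of \citet{AS}.

\section{Estimation}\label{sec:est}

Let $u=u_K(S)\in\mathbb R^K$ be a vector of basis functions, and let $\PN$ denote the sample mean. Set
\[
g(\gamma,\tau)=\begin{pmatrix}\rho(\gamma)u\\ \tau-\Delta(\gamma)\end{pmatrix},\qquad G(\gamma,\tau)=\PN g(\gamma,\tau),\qquad \bar g(\gamma)=\PN\{\rho(\gamma)u\}.
\]
The initial estimator $(\check\gamma,\check\tau)$ minimizes $G\T\Omega G$ over $\Gamma\times\mathcal T$. The final estimator $(\wh\gamma,\wh\tau)$ minimizes $G\T\wh\Upsilon^{-1}G$ over the same set, where $\wh\Upsilon=\PN\{g(\check\gamma,\check\tau)g(\check\gamma,\check\tau)\T\}$. \citet{AS} leave $\Omega$ to the user and carry out their proof for $\Omega^{-1}=\operatorname{diag}(\PN uu\T,1)$. We allow this choice, and also any nonrandom $\Omega$ whose eigenvalues are bounded away from zero and infinity.

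For a positive definite matrix partitioned as below, completing the square gives
\begin{equation}\label{eq:square}
G\T\begin{pmatrix}M&-b\\-b\T&s\end{pmatrix}^{-1}G
=\bar g(\gamma)\T M^{-1}\bar g(\gamma)+\frac{\{\tau-\PN\Delta(\gamma)+b\T M^{-1}\bar g(\gamma)\}^2}{s-b\T M^{-1}b}.
\end{equation}
For $\wh\Upsilon$, the blocks $M$ and $b$ are $\wh\Sigma=\PN\{\rho(\check\gamma)^2uu\T\}$ and $\wh b=\PN[\rho(\check\gamma)\{\Delta(\check\gamma)-\check\tau\}u]$. Hence, unless the constraint $\tau\in\mathcal T$ binds,
\begin{equation}\label{eq:profile}
\wh\gamma\in\argmin_{\gamma\in\Gamma}\ \bar g(\gamma)\T\wh\Sigma^{-1}\bar g(\gamma),\qquad
\wh\tau=\PN\Delta(\wh\gamma)-\wh b\T\wh\Sigma^{-1}\bar g(\wh\gamma).
\end{equation}
When $\wh\Upsilon$ is singular, we take \eqref{eq:profile} as the definition.

\section{Large-sample properties}\label{sec:large}

Throughout, $K=K_N\to\infty$ is nonrandom. The sieve assumption is that of \citet{AS}.

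\begin{assumption}\label{a:sieve}
(i) The eigenvalues of $\E uu\T$ are bounded away from zero and infinity, uniformly in $K$. (ii) Each function of $S$ in the H\"older class of Appendix~\ref{sec:reg} is within uniform distance $O(K^{-\alpha})$ of the span of $u_K$, for some $\alpha>0$. (iii) $\zeta^2K/N\to0$, where $\zeta=\sup_s\|u_K(s)\|$.
\end{assumption}

The next two assumptions are absent from their theorem but enter its proof.

\begin{assumption}\label{a:var}
For constants $c,C>0$, almost surely, (i) $\sigma^2\ge c$ and (ii) $\E(\eps^4\mid S)\le C$.
\end{assumption}

\begin{assumption}\label{a:int}
(i) $\E(\eps^2\delta^2)<\infty$. (ii) $\E H<\infty$, where $H$ is the supremum of $\|\nabla^2_\gamma h(W,A,X;\gamma)\|$ over some neighborhood of $\gamma_0$.
\end{assumption}

Specifically, their Lemma~S3 treats the inverse moment covariance as bounded, which requires Assumption~\ref{a:var}(i). It also applies Chebyshev's inequality to the blocks of $\wh\Upsilon$, which is where Assumptions~\ref{a:var}(ii) and~\ref{a:int}(i) enter. Their Lemma~S2 uses second moments of the Hessian and a uniform law of large numbers for it. We use the first moment in Assumption~\ref{a:int}(ii) instead.

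\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:causal}--\ref{a:int} and the regularity conditions in Appendix~\ref{sec:reg},
\[
\wh\gamma-\gamma_0=\PN\psi_1+o_p(N^{-1/2}),\qquad \wh\tau-\tau_0=\PN\psi_2+o_p(N^{-1/2}),
\]
where $\psi_1=J^{-1}m\eps$, $\psi_2=\delta+t\eps$ and $t=\kappa\T m-R$. In particular, $\sqrt N(\wh\gamma-\gamma_0)\xrightarrow{d}N(0,V_\gamma)$ and $\sqrt N(\wh\tau-\tau_0)\xrightarrow{d}N(0,V_\tau)$, with $V_\gamma=\E\psi_1\psi_1\T=J^{-1}$ and $V_\tau=\E\psi_2^2$.
\end{theorem}

This is the full conclusion of Theorem~1 of \citet{AS}. The following result accounts for the conditions they leave unstated.

\begin{theorem}\label{thm:cond}
(i) Theorem~\ref{thm:main} becomes false if either part of Assumption~\ref{a:var} is deleted. (ii) It remains true if Assumption~\ref{a:int} is deleted.
\end{theorem}

So the original statement cannot be proved exactly as printed, and adding Assumption~\ref{a:var} repairs it. The variance comparisons of \citet{AS} follow from one orthogonality relation.

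\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\phi=\phi(S)\in L^2$ satisfy $\E(\phi\dot h)=\E\dot\Delta$. Then
\[
\E(\delta+\phi\eps)^2=V_\tau+\E\{\sigma^2(\phi-t)^2\},
\]
and the last term vanishes if and only if $\phi+R$ is a linear combination of the entries of $m$.
\end{corollary}

If $q(S)\in L^2$ satisfies $\E(q\mid W,A,X)=1/\pi(A\mid W,X)$, then $\phi=(-1)^{1-A}q$ qualifies by \eqref{eq:ipw}, and $\delta+\phi\eps$ is the doubly robust influence function of \citet{Cui}. The choice $\phi=(\E\dot\Delta)\T J^{-1}m$ gives the influence function of the plug-in estimator based on an efficient estimator of $\gamma_0$. These two cases are Theorems~2(i) and~3 of \citet{AS}.

\section{Discussion}\label{sec:disc}

The proof uses the causal structure only through \eqref{eq:model}. It uses the initial estimator only through $\check\gamma-\gamma_0=O_p(N^{-1/2})$ and $\check\tau=O_p(1)$, so any such estimator may be substituted. It never needs a lower bound on the denominator in \eqref{eq:square}. It therefore covers linear bridge functions without treatment interactions, for which $\delta=0$ and the joint moment covariance is singular. We do not treat data-driven $K$ or ill-conditioned initial weights, and we do not claim that Assumption~\ref{a:var} is the weakest possible repair.

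\appendix
\section{Regularity conditions}\label{sec:reg}

These are the conditions of \citet{AS}. As in their theorem, whose statement contains $J^{-1}$, the matrix $J$ is nonsingular.
\begin{itemize}
\item[(A1)] $\Gamma$ and $\mathcal T$ are compact, with $\gamma_0$ and $\tau_0$ in their interiors, and $\E\{\rho(\gamma)u\}=0$ only at $\gamma=\gamma_0$.
\item[(A2)] $h$ is twice continuously differentiable in $\gamma$.
\item[(A3)] $\sup_\Gamma|\rho(\gamma)|$ and $\sup_\Gamma\|\dot h(\gamma)\|$ are square integrable.
\item[(A4)] $\sup_\Gamma|\Delta(\gamma)|$ and $\sup_\Gamma\|\nabla_\gamma\Delta(\gamma)\|$ are square integrable.
\item[(A5)] $\E(\dot h\mid S)$, $\sigma^2$ and $\E(\eps\delta\mid S)$ belong to the H\"older class of some order $\nu>0$.
\end{itemize}
We shall not need (A5).

\clearpage
\section*{Supplement}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

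\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is the Euclidean or operator norm, and stochastic orders of vectors and matrices refer to it. We write $\|\xi\|_N=(\PN\xi^2)^{1/2}$. The positive constants $c,C$ may change from line to line. A \emph{bounded} vector is a nonrandom sequence of vectors with bounded norm. Minimizers are chosen measurably, and events of probability tending to zero are ignored. Put
\[
r_N=\zeta/\sqrt N,\quad \bar g_0=\bar g(\gamma_0),\quad \Sigma=\E(\eps^2uu\T),\quad D=\E(u\dot h\T),\quad \wh D=\PN(u\dot h\T).
\]

\noindent\textbf{Elementary bounds.} By Assumption~\ref{a:var}, $c\le\sigma^2\le C$, so the eigenvalues of $\Sigma$ lie in $[c,C]$. Since $\bar g_0$ has mean zero and covariance $\Sigma/N$, we have $\bar g_0=O_p(\sqrt{K/N})$, and $\beta\T\bar g_0=O_p(\|\beta\|/\sqrt N)$ for nonrandom $\beta$. Assumption~\ref{a:sieve} gives $r_N\sqrt K\to0$. It also gives $cK\le\E\|u\|^2\le\zeta^2$, so $\sqrt{K/N}=O(r_N)$. Finally, for any $\xi=\xi(O)\in L^2$,
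\begin{equation}\label{eq:cheb}
\E\|(\PN-\E)(\xi u)\|^2\le r_N^2\,\E\xi^2 .
\end{equation}
In particular, $\wh D=D+O_p(r_N)$.

\medskip\noindent\textbf{Uniform law of large numbers.} If a fixed function $f(O,\gamma)$ is continuous on the compact set $\Gamma$ and $\E\sup_\Gamma|f|<\infty$, then $\E f$ is continuous and $\sup_\Gamma|(\PN-\E)f|=o_p(1)$ \citep[Lemma~2.4]{NM}.

\medskip\noindent\textbf{The identity.} Call a random symmetric matrix $\wh M$ \emph{stable with center $M$} if $M$ is nonrandom and symmetric with eigenvalues in $[c,C]$, and
\[
\wh M-M=o_p(1),\qquad (\wh M-M)\beta=O_p(r_N)\ \text{ for every bounded }\beta .
\]
Then $\wh M^{-1}=O_p(1)$. For any vectors $\wh v$ and $\beta$,
\begin{equation}\label{eq:identity}
\wh M^{-1}\wh v-\beta=\wh M^{-1}\{(\wh v-M\beta)-(\wh M-M)\beta\}.
\end{equation}
Since $r_N\sqrt{K/N}=o(N^{-1/2})$, it follows that for bounded $\beta$,
\begin{equation}\label{eq:key}
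\wh v=M\beta+O_p(r_N),\quad x=O_p(\sqrt{K/N})\quad\Longrightarrow\quad \wh v\T\wh M^{-1}x=\beta\T x+o_p(N^{-1/2}).
\end{equation}
No independence between $\wh v$, $\wh M$ and $x$ is required.

\section{Intermediate lemmas}\label{sec:lem}

Assumptions~\ref{a:causal}--\ref{a:var} and Appendix~\ref{sec:reg} are in force. Assumption~\ref{a:int} is named where it is used.

\begin{lemma}\label{lem:proj}
For $\phi=\phi(S)\in L^2$, the vector $\beta_\phi=\Sigma^{-1}\E(\sigma^2\phi u)$ is bounded and $\beta_\phi\T u\to\phi$ in $L^2$. Consequently,
\begin{equation}\label{eq:proj}
\beta_\phi\T\bar g_0=\PN(\phi\eps)+o_p(N^{-1/2}),\qquad \beta_\phi\T D\to\E(\phi\dot h\T).
\end{equation}
\end{lemma}

\begin{proof}
The function $\beta_\phi\T u$ is the orthogonal projection of $\phi$ on the span of $u$ in the norm $\{\E(\sigma^2\phi^2)\}^{1/2}$, which is equivalent to the $L^2$ norm. Thus $\beta_\phi\T\Sigma\beta_\phi\le\E(\sigma^2\phi^2)$. By Assumption~\ref{a:sieve}(ii), the projections converge to $\phi$ when $\phi$ is infinitely differentiable with compact support. Such functions are dense in $L^2$ and projections are contractions, so convergence holds for every $\phi$. Then \eqref{eq:proj} follows from the Chebyshev and Cauchy--Schwarz inequalities.
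\end{proof}

Both $m$ and $R$ are in $L^2$, because $\sigma^2\ge c$ and $R^2\le\E(\delta^2\mid S)/\sigma^2$. Defining the $K\times p$ matrix $\beta_m$ column by column, we have
\begin{equation}\label{eq:normal}
D=\Sigma\beta_m,\qquad \E(\eps\delta u)=\Sigma\beta_R,\qquad D\T\Sigma^{-1}D=\beta_m\T D\to J .
\end{equation}

\begin{lemma}\label{lem:stable}
(i) $\PN uu\T$ and $\PN\eps^2uu\T$ are stable, with their means as centers.
(ii) If $\check\gamma-\gamma_0=O_p(N^{-1/2})$ and $\check\tau=O_p(1)$, then
\[
\wh\Sigma=\PN\eps^2uu\T+O_p(r_N),\qquad \wh b=\PN(\eps\delta u)+O_p(r_N).
\]
In particular, $\wh\Sigma$ is stable with center $\Sigma$.
\end{lemma}

\begin{proof}
(i) For $w\in\{1,\eps\}$, take $\xi=w^2u\T\beta$ in \eqref{eq:cheb}. As $\E(w^4\mid S)\le C$, we get
\[
\E\|(\PN-\E)(w^2uu\T)\beta\|^2\le Cr_N^2\|\beta\|^2 .
\]
Summing over the $K$ coordinate vectors bounds the expected squared Frobenius norm of $(\PN-\E)(w^2uu\T)$ by $CKr_N^2\to0$.

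(ii) Let $e=\rho(\check\gamma)-\eps$ and $e'=\Delta(\check\gamma)-\Delta(\gamma_0)$. By (A3)--(A4) and the mean value theorem, $\|e\|_N$ and $\|e'\|_N$ are $O_p(N^{-1/2})$. By Cauchy--Schwarz,
\begin{align*}
\|\wh\Sigma-\PN\eps^2uu\T\|&=\sup_{\|v\|=1}|\PN\{(2\eps e+e^2)(v\T u)^2\}|
\le2\zeta\|e\|_N\|\PN\eps^2uu\T\|^{1/2}+\zeta^2\|e\|_N^2,\\
\|\wh b-\PN(\eps\delta u)\|&\le|\check\tau-\tau_0|\,\|\bar g_0\|+\zeta\|\eps\|_N\|e'\|_N+\zeta\|e\|_N\|\Delta(\check\gamma)-\check\tau\|_N .
\end{align*}
Each term on the right is $O_p(r_N)$.
\end{proof}

\begin{lemma}\label{lem:cons}
Let $\wt\gamma\in\Gamma$ be random. (i) If $\bar g(\wt\gamma)=o_p(1)$, then $\wt\gamma\xrightarrow{p}\gamma_0$. (ii) If $\wt\gamma\xrightarrow{p}\gamma_0$, then $\bar g(\wt\gamma)=\bar g_0-D(\wt\gamma-\gamma_0)+o_p(\|\wt\gamma-\gamma_0\|)$.
\end{lemma}

\begin{proof}
(i) Fix $\eta>0$ and let $\Gamma_\eta=\{\gamma\in\Gamma:\|\gamma-\gamma_0\|\ge\eta\}$. For $\gamma'\in\Gamma_\eta$, the function $\phi=\E\{\rho(\gamma')\mid S\}$ is nonzero by (A1), so $\E\{\phi\rho(\gamma)\}>0$ for $\gamma$ near $\gamma'$. By compactness there is a fixed finite set $\Phi$ of such functions with $\inf_{\Gamma_\eta}\max_{\phi\in\Phi}\E\{\phi\rho(\gamma)\}>0$. For each $\phi\in\Phi$, however, Lemma~\ref{lem:proj} gives
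\[
|\PN\{\phi\rho(\wt\gamma)\}|\le\|\beta_\phi\|\,\|\bar g(\wt\gamma)\|+\|\phi-\beta_\phi\T u\|_N\,\big\|\sup\nolimits_\Gamma|\rho|\big\|_N=o_p(1).
\]
The uniform law for $\phi\rho(\gamma)$ now shows that $\pr(\wt\gamma\in\Gamma_\eta)\to0$.

(ii) With the Taylor remainder $\ell(\gamma)=\rho(\gamma)-\eps+\dot h\T(\gamma-\gamma_0)$, we have
\begin{equation}\label{eq:taylor}
\bar g(\gamma)=\bar g_0-\wh D(\gamma-\gamma_0)+\PN\{\ell(\gamma)u\}.
\end{equation}
Let $\omega(\eta)=\sup_{\|\gamma-\gamma_0\|\le\eta}\|\dot h(\gamma)-\dot h\|$. On this ball $|\ell(\gamma)|\le\omega(\eta)\|\gamma-\gamma_0\|$, and $\E\omega(\eta)^2\to0$ as $\eta\to0$ by dominated convergence. Hence $\|\PN\{\ell(\wt\gamma)u\}\|\le\|\PN uu\T\|^{1/2}\|\ell(\wt\gamma)\|_N=o_p(\|\wt\gamma-\gamma_0\|)$. Since $\wh D=D+o_p(1)$, the claim follows.
\end{proof}

The last lemma serves for both GMM steps.

\begin{lemma}\label{lem:gmm}
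Suppose Assumption~\ref{a:int}(ii) holds. Let $\wh M$ be stable with center $M$, let $J_M=D\T M^{-1}D$, and let $\wt\gamma$ minimize $Q(\gamma)=\bar g(\gamma)\T\wh M^{-1}\bar g(\gamma)$ over $\Gamma$. Then $\bar g(\wt\gamma)=O_p(\sqrt{K/N})$ and
\[
\wt\gamma-\gamma_0=J_M^{-1}D\T M^{-1}\bar g_0+o_p(N^{-1/2})=O_p(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, $M^{-1}D$ is bounded. So is $J_M^{-1}$ for large $N$, since $J_M\succeq cD\T\Sigma^{-1}D$. The inequality $Q(\wt\gamma)\le Q(\gamma_0)$ gives $\|\bar g(\wt\gamma)\|\le C\|\bar g_0\|=O_p(\sqrt{K/N})$, so $\wt\gamma$ is consistent by Lemma~\ref{lem:cons}(i).

It therefore satisfies the first-order condition $\PN\{\dot h(\wt\gamma)u\T\}\wh M^{-1}\bar g(\wt\gamma)=0$. Replacing $\dot h(\wt\gamma)$ by $\dot h$ changes the left side by at most
\[
\|\wt\gamma-\gamma_0\|\,(\PN H)\,\zeta\,O_p(\sqrt{K/N})=o_p(\|\wt\gamma-\gamma_0\|).
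\]
Applying \eqref{eq:key} to the columns of $\wh D$, we obtain $D\T M^{-1}\bar g(\wt\gamma)=o_p(N^{-1/2}+\|\wt\gamma-\gamma_0\|)$. By Lemma~\ref{lem:cons}(ii), this reads
\[
\{J_M+o_p(1)\}(\wt\gamma-\gamma_0)=D\T M^{-1}\bar g_0+o_p(N^{-1/2}),
\]
and the right side is $O_p(N^{-1/2})$.
\end{proof}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider \eqref{eq:square} with a stable upper left block and $b=O_p(1)$. If $\wt\gamma$ minimizes the first term, then by Lemma~\ref{lem:gmm} the second term vanishes at a point $\tau=\PN\Delta(\wt\gamma)+o_p(1)=\tau_0+o_p(1)$. This point lies in $\mathcal T$ with probability tending to one. On that event, every joint minimizer minimizes the first term and makes the second zero.

This applies to $\Omega^{-1}$, whose upper left block is either $\PN uu\T$ or a nonrandom matrix with eigenvalues in $[c,C]$. Hence $\check\gamma-\gamma_0=O_p(N^{-1/2})$ by Lemma~\ref{lem:gmm}. By Lemma~\ref{lem:stable}(ii), $\wh\Sigma$ is stable. The same lemma, together with \eqref{eq:cheb}, \eqref{eq:normal} and Assumption~\ref{a:int}(i), gives
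\[
\wh b=\Sigma\beta_R+O_p(r_N).
\]
So the first paragraph also applies to $\wh\Upsilon$, and \eqref{eq:profile} holds.

Lemma~\ref{lem:gmm} with $M=\Sigma$, followed by \eqref{eq:normal} and \eqref{eq:proj}, gives
\[
\wh\gamma-\gamma_0=(\beta_m\T D)^{-1}\beta_m\T\bar g_0+o_p(N^{-1/2})=J^{-1}\PN(m\eps)+o_p(N^{-1/2}).
\]
For the treatment effect, \eqref{eq:key} gives
\begin{equation}\label{eq:adjust}
\wh b\T\wh\Sigma^{-1}\bar g(\wh\gamma)=\beta_R\T\bar g(\wh\gamma)+o_p(N^{-1/2}).
\end{equation}
By Lemma~\ref{lem:cons}(ii) and \eqref{eq:proj}, the right side is $\PN(R\eps)-\E(R\dot h)\T(\wh\gamma-\gamma_0)+o_p(N^{-1/2})$. The mean value theorem and the uniform law for $\nabla_\gamma\Delta$ give $\PN\Delta(\wh\gamma)=\tau_0+\PN\delta+(\E\dot\Delta)\T(\wh\gamma-\gamma_0)+o_p(N^{-1/2})$. Subtracting as in \eqref{eq:profile},
\begin{align*}
\wh\tau-\tau_0&=\PN(\delta-R\eps)+\E(R\dot h+\dot\Delta)\T(\wh\gamma-\gamma_0)+o_p(N^{-1/2})\\
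&=\PN\{\delta+(\kappa\T m-R)\eps\}+o_p(N^{-1/2}).
\end{align*}
The functions $\psi_1$ and $\psi_2$ are fixed, centered and square integrable, so the central limit theorem completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

We have $\E(t\dot h)=J\kappa-\E(R\dot h)=\E\dot\Delta$ and $\E(\psi_2\eps\mid S)=\sigma^2(R+t)=\kappa\T\E(\dot h\mid S)$. Hence $\E\{\psi_2(\phi-t)\eps\}=\kappa\T\E\{(\phi-t)\dot h\}=0$, and the identity follows from $\delta+\phi\eps=\psi_2+(\phi-t)\eps$. If $\phi=t$, then $\phi+R=\kappa\T m$. Conversely, if $\phi+R=\lambda\T m$, then $J\lambda=\E\{(\phi+R)\dot h\}=J\kappa$, so $\phi=t$. \qed

\section{Supplements to the regularity conditions}\label{sec:cond}

\subsection{Proof of Theorem~\ref{thm:cond}(i)}

We arrange for one cell of a histogram basis to show no noise in the sample, so that it receives far too much weight.

Let $U$ and $Z$ be constant. Let $A$, $W$, $X$ and $\xi$ be independent, with $A$ uniform on $\{0,1\}$, $W$ uniform on $\{-1,1\}$, and $X$ uniform on $(0,1]$. Let $\xi$ have a symmetric density, variance one, and $1/2\le|\xi|\le2$. Given these, let $B$ be Bernoulli with mean $X^2$. For $d(x)=1$ or $d(x)=x$, set
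\[
Y(a)=aW+d(X)B\xi/X,\qquad h(w,a,x;\gamma)=aw+\gamma d(x),\qquad \Gamma=\mathcal T=[-1,1].
\]
Then $\gamma_0=\tau_0=0$, $\delta=W$, $\sigma^2=d(X)^2$, $R=0$ and $J=V_\gamma=1$. Take $K=2\lceil N^{2/5}\rceil$, and let $u$ consist of $\sqrt K$ times the indicators of the $K$ cells $\{A=a,\ 2(k-1)/K<X\le2k/K\}$. Then $\E uu\T=I$ and $\zeta^2=K$, and H\"older functions of order $\nu$ are approximated at rate $K^{-\min(\nu,1)}$. Assumptions~\ref{a:causal}, \ref{a:sieve}, \ref{a:int} and (A1)--(A5) all hold. For $d=1$ only Assumption~\ref{a:var}(ii) fails. For $d(x)=x$ only Assumption~\ref{a:var}(i) fails.

Use $\Omega^{-1}=\operatorname{diag}(\PN uu\T,1)$. With probability tending to one no cell is empty, $\check\tau=\PN W$, and $\check\gamma=\sum_jn_j\bar d_j\bar\eps_j/\sum_jn_j\bar d_j^2$, where $n_j$ are the cell counts and bars denote cell means. Indeed, given the $S_i$, this ratio is centered with variance at most $1/\{N(\PN d)^2\}$, so it is $O_p(N^{-1/2})$. It is almost surely nonzero once some $B_i=1$.

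Let $\mathcal C$ index the observations with $A=0$ and $X\le2/K$, and write $d_i=d(X_i)$. With probability tending to one:
\begin{itemize}
\item $0<|\check\gamma|\le1/4$, so that $\rho_i(\check\gamma)\ne0$ and $|\rho_i(\check\gamma)|\ge|\eps_i|/2$ for all $i$;
\item $\eps_i=0$ throughout $\mathcal C$, since the expected number of exceptions is at most $4N/K^3\to0$;
\item $W_i$ takes both signs on $\mathcal C$;
\item $(\sum_{\mathcal C}d_i)^2/\sum_{\mathcal C}d_i^2\ge\sum_{\mathcal C}d_i/d(2/K)\ge N/(4K)$, by Chebyshev's inequality.
\end{itemize}
Then $\wh\Sigma$ is diagonal and invertible. So is $\wh\Upsilon$ invertible: on $\mathcal C$ the residual $\rho_i(\check\gamma)$ has constant sign and $\check\tau-W_i$ does not, so the last moment is not a linear combination of the others. Moreover,
\[
Q(\gamma):=\bar g(\gamma)\T\wh\Sigma^{-1}\bar g(\gamma)=\frac1N\sum_j\frac{\{\sum_{i\in\text{cell }j}\rho_i(\gamma)\}^2}{\sum_{i\in\text{cell }j}\rho_i(\check\gamma)^2}\ge\frac{\gamma^2}{4K\check\gamma^2},
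\]
where we kept only the cell $\mathcal C$. At $\gamma=0$, each ratio is at most $4(\sum\eps_i)^2/\sum\eps_i^2$, with $0/0=0$. By symmetry this has mean at most $4$, so $Q(0)=O_p(K/N)$.

Since $\wh b\T\wh\Sigma^{-1}\wh b\le\PN(W-\check\tau)^2\le1$, we have $|\wh b\T\wh\Sigma^{-1}\bar g_0|\le Q(0)^{1/2}=o_p(1)$. Thus at $\gamma=0$ the second term of \eqref{eq:square} vanishes for some $\tau\in\mathcal T$, and $Q(\wh\gamma)\le Q(0)$. It follows that
\[
N\wh\gamma^2\le4K\,N\check\gamma^2\,Q(0)=O_p(K^2/N)=o_p(1),
\]
which contradicts a $N(0,1)$ limit. \qed

\subsection{Proof of Theorem~\ref{thm:cond}(ii)}

This part alone uses empirical process tools. Let $\varsigma_j$ be independent random signs. We need two facts from \citet[Lemma~2.3.6 and Corollary~2.2.8]{VW}. First, for independent centered processes $\mathcal Z_j$, $\E\sup|\sum_j\mathcal Z_j|\le2\E\sup|\sum_j\varsigma_j\mathcal Z_j|$. Second, if $0\in\mathcal V\subset\mathbb R^n$ and $\mathcal V$ has Euclidean covering numbers $\mathcal N(\eta)$, then $\E\sup_{v\in\mathcal V}|\sum_j\varsigma_jv_j|\le C\int_0^\infty\{\log\mathcal N(\eta)\}^{1/2}d\eta$. The splitting of a double sum below is the standard decoupling device \citep[Section~6.1]{Ver}.

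\begin{lemma}\label{lem:chain}
Let $\wh M$, with center $M$, be $M$ itself, $\PN uu\T$, or $\wh\Sigma$ as in Lemma~\ref{lem:stable}(ii). Let $\mathcal F_N\ni0$ be a pointwise separable class of functions of $O$ with envelope $F_N$, where $\E F_N^2\to0$. Suppose that, for a fixed $L\in L^2$ and all $\eta>0$, it is covered by at most $\exp(C\|L\|_N/\eta)$ balls of $\|\cdot\|_N$-radius $\eta$. Then, for $w\in\{1,\eps\}$,
\[
\sup_{f\in\mathcal F_N}|\PN(fwu)\T\wh M^{-1}\bar g_0|=o_p(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Put $y=M^{-1}\eps u$ and $\Lambda=\|\PN(1+\eps^2)uu\T\|$. The proof of Lemma~\ref{lem:stable}(i) shows that $\E\Lambda^2\le C$. For $v\in\{1,\eps\}$ and any $f$,
\begin{equation}\label{eq:bessel}
\|\PN(fvu)\|\le\Lambda^{1/2}\|f\|_N,\qquad \E(vu\T y)^2\le C\zeta^2K=o(N).
\end{equation}

We first show that $(\wh M-M)\PN y=o_p(N^{-1/2})$. This is trivial for $\wh M=M$. Otherwise, by Lemma~\ref{lem:stable}(ii), we may take $\wh M=\PN v^2uu\T$. The quantity is then $N^{-2}\sum_{i,j}\Xi_iy_j$, where $\Xi=v^2uu\T-M$. As $\Xi$ and $y$ are centered, the part with $i\ne j$ has mean square at most $2N^{-2}\E\|\Xi_1y_2\|^2\le C\zeta^2K/N^2=o(1/N)$. By \eqref{eq:bessel}, the diagonal has norm at most $N^{-1}(\Lambda^{1/2}\|vu\T y\|_N+\|\bar g_0\|)=o_p(N^{-1/2})$. Thus $\wh M^{-1}\bar g_0=\PN y+o_p(N^{-1/2})$ by \eqref{eq:identity}.

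By \eqref{eq:bessel}, it remains to bound $N^{-2}\sum_{i,j}(fwu)_i\T y_j$ uniformly in $f$. The diagonal is at most $N^{-1}\|F_N\|_N\|wu\T y\|_N=o_p(N^{-1/2})$. The rest equals four times the average, over all $I\subset\{1,\dots,N\}$, of
\[
N^{-2}\sum_{j\notin I}y_j\T\sum_{i\in I}(fwu)_i .
\]
Fix $I$, condition on the observations in $I$, and insert signs $\varsigma_j$ by the first fact. Given all the data, the vectors of coefficients of the signs for $f$ and $f'$ are at distance at most $CN^{-1/2}\Lambda\|f-f'\|_N$. By the second fact and Cauchy--Schwarz, the expected supremum is at most
\[
CN^{-1/2}\,\E\Big\{\Lambda\int_0^{\|F_N\|_N}(\|L\|_N/\eta)^{1/2}d\eta\Big\}\le CN^{-1/2}(\E F_N^2\,\E L^2)^{1/4}=o(N^{-1/2}),
\]
uniformly in $I$.
\end{proof}

Assumption~\ref{a:int} was used in two places, which we now revisit.

\medskip\noindent\emph{The second paragraph of the proof of Lemma~\ref{lem:gmm}.} Only the three kinds of $\wh M$ in Lemma~\ref{lem:chain} are needed. Take a closed ball of radius $\eta_0$ about $\gamma_0$ inside $\Gamma$, and let $L=\sup_\Gamma\|\dot h(\gamma)\|$. For $\|\theta\|\le\eta_0\sqrt N$, put $f_\theta=\sqrt N\,\ell(\gamma_0+\theta/\sqrt N)/(1+\|\theta\|^2)$. The mean value theorem gives
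\[
|f_\theta|\le\min\{L,\ 2L/\|\theta\|,\ \omega(\|\theta\|/\sqrt N)\},\qquad |f_\theta-f_{\theta'}|\le3L\|\theta-\theta'\|.
\]
So $\sup_\theta|f_\theta|\to0$ pointwise and in $L^2$. Let $x=\|L\|_N/\eta$. The functions with $\|\theta\|>2x$ are within $\eta$ of $f_0=0$. A $(3x)^{-1}$-net of the remaining $\theta$ that contains $0$ therefore yields an $\eta$-cover of size at most $(1+12x^2)^p\le e^{Cx}$. Hence Lemma~\ref{lem:chain} applies with $w=1$.

For random $\theta=o_p(\sqrt N)$, equation \eqref{eq:taylor} and Lemma~\ref{lem:cons}(ii) give
\[
z:=\sqrt N\{\bar g(\gamma_0+\theta/\sqrt N)-\bar g_0\}=-\wh D\theta+(1+\|\theta\|^2)\PN(f_\theta u)=-D\theta+o_p(\|\theta\|).
\]
Let $\theta^*=\sqrt NJ_M^{-1}D\T M^{-1}\bar g_0=O_p(1)$. Using \eqref{eq:key} and Lemma~\ref{lem:chain} for the cross term,
\begin{align*}
N\{Q(\gamma_0+\theta/\sqrt N)-Q(\gamma_0)\}&=z\T\wh M^{-1}z+2\sqrt Nz\T\wh M^{-1}\bar g_0\\
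&=\theta\T J_M\theta-2\theta\T J_M\theta^*+o_p(1+\|\theta\|^2).
\end{align*}
As in \citet{PP}, compare the minimizer $\wt\theta=\sqrt N(\wt\gamma-\gamma_0)$ with $\theta^*$. This gives $(\wt\theta-\theta^*)\T J_M(\wt\theta-\theta^*)\le o_p(1+\|\wt\theta-\theta^*\|^2)$. Hence $\wt\theta=\theta^*+o_p(1)$, which is the conclusion of Lemma~\ref{lem:gmm}.

\medskip\noindent\emph{The bound $\wh b=O_p(1)$ and equation \eqref{eq:adjust}.} Let $T_N=(r_N\sqrt K)^{-1/2}\to\infty$, $f=\delta\,1(|\delta|>T_N)$ and $b_1=(\PN-\E)(f\eps u)$. Since $\E f^2\to0$, both $\PN(f\eps u)$ and $\E(f\eps u)$ are $o_p(1)$, by \eqref{eq:bessel} and its population version. Lemma~\ref{lem:stable}(ii) and \eqref{eq:cheb} with $\xi=(\delta-f)\eps$ give
\[
\wh b-b_1=\Sigma\beta_R+O_p(T_Nr_N).
\]
Thus $\wh b=O_p(1)$. As $T_Nr_N\sqrt K\to0$, identity \eqref{eq:identity} yields \eqref{eq:adjust} with $\wh b-b_1$ in place of $\wh b$.

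It remains to show that $b_1\T\wh\Sigma^{-1}\bar g(\wh\gamma)=o_p(N^{-1/2})$. Because $b_1=o_p(1)$ and $\bar g(\wh\gamma)-\bar g_0=O_p(N^{-1/2})$, we may replace $\bar g(\wh\gamma)$ by $\bar g_0$. For the part $\PN(f\eps u)$ of $b_1$, apply Lemma~\ref{lem:chain} with $\mathcal F_N=\{0,f\}$, $L=|\delta|$ and $w=\eps$. For the part $\E(f\eps u)$, apply \eqref{eq:key} with $\beta=\Sigma^{-1}\E(f\eps u)\to0$. \qed

\end{document}
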